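# A Short Proof and a Correction of the Regret Bound for CFR+ with Imperfect-Recall Abstractions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Memory limits the size of the extensive-form games that can be solved. The CFR+IRA algorithm of Čermák, Lisý and Bošanský saves memory by running CFR+ in an imperfect-recall abstraction that it refines during the computation. Their main theorem bounds the average regret in the original game by $O(T^{-1/3})$, with probability $1-\delta$, from an explicit starting time onward. We replace its proof by two short lemmas. These give the same inequality for all sufficiently large $T$, and the better rate $O(T^{-1/2})$ almost surely. The explicit starting time cannot be proved, because it is false in a game with three information sets. We also give two one-line changes to the algorithm. One makes the theorem true exactly as printed, and the other replaces its exponential constant by a polynomial one.

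## 1. Introduction

Extensive-form games describe sequential decisions made under imperfect information. Regret-based solvers store a few numbers for every information set, which is often more than the available memory permits. An information abstraction reduces this cost by letting several information sets share their numbers, but it may discard information that good play requires.

Čermák, Lisý and Bošanský [1] proposed CFR+ for Imperfect Recall Abstractions (CFR+IRA) to recover such information automatically. The algorithm monitors a random sample of $k_b$ of the $n$ original information sets and separates those whose regret grows too quickly. It draws a new sample in each *epoch*, and the epochs double in length.

Their main guarantee concerns the external regret $R_i^T$ of player $i$. Below, $\mathcal I_i$ is the collection of that player's information sets, $A$ is the largest number of actions in one of them, and $\Delta$ is twice the largest absolute payoff.

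**Claim** ([1, Theorem 2]). *Let $1\le k_b<n$, $p=k_b/n$, $\delta\in(0,1)$, and*

$$
\xi=\big(n!\,\log_{1-p^n}\delta\big)^{1/n},\qquad \alpha(\delta)=\big(2^{\,\xi+n+3}A\big)^{1/3}.
$$

*For each $T\ge(\alpha(\delta)+1)^3$, with probability at least $1-\delta$,*

$$
\frac{R_i^T}{T}\le \Delta|\mathcal I_i|\left(\sqrt{\frac AT}+\frac{\alpha(\delta)}{T^{1/3}}+\frac1T\right).\tag{1}
$$

### 1.1. Our Contribution

**A short proof.** For the unchanged algorithm, we prove (1) with the same $\alpha(\delta)$, simultaneously for all $T$ beyond a starting time that depends on the game. We also improve the rate to $O(T^{-1/2})$ almost surely. The proof covers every initial abstraction, with or without the heuristic update of [1].

**A correction.** We fall short of the Claim in one respect, the explicit starting time, and this is unavoidable: *the Claim as printed is false*. Theorem 2 shows that no starting time depending only on $n$, $A$, $k_b$ and $\delta$ can work.

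**Two repairs.** If the algorithm makes one unconditional split per epoch, the Claim holds verbatim. If instead the $j$-th epoch has length $j^2$, then (1) holds for all $T\ge1$ with a constant polynomial in $n$, $A$ and $\ln(1/\delta)$.

### 1.2. Outline of the Proof

The argument in [1] uses five lemmas to estimate when the samples will have produced an adequate abstraction. We never ask whether the abstraction is adequate. We call an epoch *bad* if some merged information set, sampled or not, exceeds its regret tolerance. The other epochs contribute little regret by definition. In a bad epoch, the first offender does not depend on the sample, so it is caught with probability at least $p$. No set is caught twice, and hence there are few bad epochs.

### 1.3. Related Work on Abstractions

Lanctot et al. [2] and Kroer and Sandholm [3] bound the loss of fixed imperfect-recall abstractions that satisfy structural conditions. Brown and Sandholm [4] refine action abstractions while solving the game. The algorithm studied here, including its regret test, is due to [1]. We know of no later proof or correction of the Claim.

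Our counting argument follows a known pattern, in which each bad period has a fixed chance of using up a limited resource. It appears in reinforcement learning [5] and, closest to our setting, in the analyses of online learning with little memory by Peng and Zhang [6] and Peng and Rubinstein [7]. Our counterexample slows the dynamics with a small payoff parameter in a game of fixed size, a device used for other algorithms by Cai et al. [8]. It also uses the linear growth of the gap between two regret-matching$^+$ scores, an observation that appears in [9].

## 2. Extensive-Form Games

Let $G$ be a finite two-player zero-sum extensive-form game with perfect recall and $n$ information sets. A behavioral strategy profile $b$ assigns to each information set $I$ a distribution over its actions $\mathcal A(I)$. The profile $b_{I\to a}$ plays $a$ in $I$ and agrees with $b$ elsewhere.

Let $u_i(b)$ be the expected utility of player $i$, and $u_i(b\mid h)$ the expected utility from node $h$ onward. Let $\pi^b_{-i}(h)$ be the product of the probabilities of the opponent's and chance's actions leading to $h$. The *counterfactual value* of $I\in\mathcal I_i$ is

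$$
v_i(b,I)=\sum_{h\in I}\pi^b_{-i}(h)\,u_i(b\mid h).
$$

By perfect recall, the weights in this sum total at most one.

### 2.1. Information Abstraction

An abstraction partitions each player's information sets into *classes*. Members of a class have their actions identified and play the same distribution. An information set is *isolated* if it is alone in its class, and *merged* otherwise. Regret is always measured in the original game $G$.

## 3. Iterative Algorithms for Solving Extensive-Form Games

This section records the two standard facts that we need.

### 3.1. External and Counterfactual Regret

Let $b^t$ be the profile used in iteration $t$. In CFR+ the players take turns, and a player's regret is measured on the profiles used for that player's updates [10]. Thus

$$
R_i^T=\max_{b_i'}\sum_t\big(u_i(b_i',b^t_{-i})-u_i(b^t)\big),
$$

where $t\le T$ ranges over the iterations that update $i$. Our upper bounds and their proofs are the same if one iteration comprises an update of each player.

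For $I\in\mathcal I_i$, put $r^t(I,a)=v_i(b^t_{I\to a},I)-v_i(b^t,I)$ if iteration $t$ updates $i$, and $r^t(I,a)=0$ otherwise. Then $|r^t(I,a)|\le\Delta$. Zinkevich et al. [11, Theorem 3] proved that, for any sequence of profiles in a game with perfect recall,

$$
R_i^T\le\sum_{I\in\mathcal I_i}\Big(\max_{a\in\mathcal A(I)}\sum_{t\le T}r^t(I,a)\Big)^+.\tag{2}
$$

### 3.2. CFR+

Regret matching$^+$ [12] keeps a vector $Q\ge0$, initially zero. It plays proportionally to $Q$, or uniformly if $Q=0$. On receiving a regret vector $r$, it replaces $Q$ by $(Q+r)^+$.

Suppose it runs at a single set $I\in\mathcal I_i$ from iteration $s$ on. Then $\langle Q,r\rangle=0$ at every update, so $\|Q\|_2^2$ grows by at most $\|r\|_2^2\le A\Delta^2$. Since $Q$ dominates the sum of the vectors received,

$$
\sum_{t=s}^{T}r^t(I,a)\le\Delta\sqrt{AT}\qquad\text{for all }a\in\mathcal A(I).\tag{3}
$$

## 4. CFR+ for Imperfect Recall Abstractions

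We first restate the algorithm, then prove the regret bounds, and end with the counterexample.

### 4.1. The Algorithm

CFR+IRA [1, Algorithms 6–10] starts from an arbitrary abstraction and keeps one vector $Q$ per class. Its iterations are divided into consecutive epochs of lengths $\ell_j=2^{j-1}$, $j\ge1$.

Each epoch begins with a fresh sample of $k_b$ merged sets, or all of them if fewer remain. As in the analysis in [1], the sample is uniform. We use only that, given the past, each merged set is included with probability at least $p$.

Iteration $t$ of an epoch that starts at iteration $s$ has three steps.

1. **Regret update.** Each class of the player whose turn it is applies regret matching$^+$ to the sum of the vectors $r^t(I,\cdot)$ of its members.
2. **Heuristic update.** An optional randomized rule splits or resets some classes that have more than one member. It does not read the epoch's sample. Its other details do not matter here.
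3. **Regret bound update.** Say that $I$ *fails* at $t$ if $t>s$, $I$ is merged when this step begins, and
$$
\max_{a}\sum_{t'=s}^{t}r^{t'}(I,a)>(t-s)\,L_I^s(t).
$$
Every sampled set that fails is isolated.

The tolerances $L_I^s$ are arbitrary fixed functions with $L_I^s(t)\le\Delta\sqrt{|\mathcal A(I)|/(t-s)}$. Every new class starts with $Q=0$, and classes are never joined. An isolated set therefore runs its own regret matching$^+$ from zero and is never reset.

We ignore the stopping rule, since a stopped run is a prefix of the infinite one.

### 4.2. Theoretical Properties

Failure is defined for all merged sets, although the algorithm observes it only in the sample. Call an epoch *bad* if some set fails during it, and let $B$ be the number of bad epochs in the whole run. Both lemmas below hold for any fixed sequence of epoch lengths.

**Lemma 1.** *If iteration $T$ lies in epoch $m$, then*

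$$
R_i^T\le\Delta|\mathcal I_i|\big(\sqrt{AT}+E_T+1\big),\qquad\text{where}\quad E_T=\sum_{j\le m}\sqrt{A\ell_j}+\sum_{\substack{j\le m\\ j\text{ bad}}}\ell_j .
$$

*In particular, (1) holds whenever $E_T\le\alpha(\delta)T^{2/3}$.*

*Proof.* Fix $I\in\mathcal I_i$ and $a\in\mathcal A(I)$, and consider $\sum_{t\le T}r^t(I,a)$. The iterations that begin with $I$ isolated contribute at most $\Delta\sqrt{AT}$, by (3). The iteration in which $I$ becomes isolated, if there is one, contributes at most $\Delta$.

The remaining iterations end with $I$ still merged. Those in epoch $j$, if any, form an initial segment $s,\dots,t$ of that epoch. If the epoch is bad, they contribute at most $\Delta\ell_j$. Otherwise they contribute at most $\Delta\sqrt{A\ell_j}$: this is immediate for $t=s$, and for $t>s$ it holds because $I$ does not fail at $t$. Add the contributions and apply (2). ∎

**Lemma 2.** *For every $\delta\in(0,1)$, with probability at least $1-\delta$,*

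$$
B\le \frac2p\Big(n+\ln\frac1\delta\Big).
$$

*In particular, $B$ is finite almost surely.*

*Proof.* Fix all random bits of the heuristic update in advance, and condition on the run before a given epoch. Consider the *dry run* of this epoch, in which step 3 is omitted. It does not depend on the epoch's sample. Step 3 does nothing until some set fails, so the real run agrees with the dry run up to the first failure, or throughout if there is none.

Hence it is determined before the sample is drawn whether the epoch is bad and, if so, which set fails first (break ties by a fixed order). Call a bad epoch a *hit* if that set is sampled. This has conditional probability at least $p$. A hit isolates a merged set permanently, so the run contains at most $n$ hits.

Let $B_j$ and $H_j$ count the bad epochs and the hits among the first $j$ epochs, and put $Z_j=e^{pB_j/2}\,2^{-H_j}$. An epoch that is not bad leaves this quantity unchanged. A bad epoch multiplies it by a factor whose conditional mean is at most $e^{p/2}(1-p/2)\le1$. Thus $\mathbb E Z_j\le1$, and $H_j\le n$ gives $\mathbb E\,e^{pB_j/2}\le2^n$. By monotone convergence, $\mathbb E\,e^{pB/2}\le 2^n\le e^n$. Markov's inequality completes the proof. ∎

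**Theorem 1.** *Fix a game, an initial abstraction and the settings of the algorithm, and let $\delta\in(0,1)$.*

**(a)** *For the unchanged algorithm, almost surely*
$$
R_i^T/T\le5\Delta|\mathcal I_i|\sqrt{A/T}\quad\text{for all sufficiently large }T.
$$
*Moreover, there is a deterministic $T_0$ such that, with probability at least $1-\delta$, inequality (1) holds for all $T\ge T_0$.*

**(b)** *Suppose the epoch lengths are changed to $\ell_j=j^2$. With probability at least $1-\delta$, inequality (1) holds for all $T\ge1$ with $\alpha(\delta)$ replaced by*
$$
\beta(\delta)=4\sqrt A+\frac8p\Big(n+\ln\frac1\delta\Big).
$$

**(c)** *Suppose the doubling epochs are kept, and each ends by isolating one merged set if any remain. Then (1) holds in every run for all $T\ge(\alpha(\delta)+1)^3$.*

*Proof.* (a) Let $W$ be the total length of the bad epochs. It is almost surely finite by Lemma 2. Epoch $m$ starts at iteration $2^{m-1}=\ell_m\le T$, so summing a geometric series gives

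$$
E_T\le\frac{\sqrt{AT}}{1-2^{-1/2}}+W\le3.5\sqrt{AT}+W .
$$

Lemma 1 yields the first assertion as soon as $W+1\le\frac12\sqrt{AT}$. For the second, choose $w$ with $\Pr(W\le w)\ge1-\delta$, and then $T_0$ such that $3.5\sqrt{AT}+w\le\alpha(\delta)T^{2/3}$ for all $T\ge T_0$.

(b) Here $T\ge1+\sum_{j<m}j^2\ge m^3/8$. Therefore

$$
E_T\le(\sqrt A+B)\,m^2\le4(\sqrt A+B)\,T^{2/3},
$$

and Lemmas 1 and 2 give the result.

(c) Every set is isolated before iteration $2^n$. Hence (2) and (3) give $R_i^T\le\Delta|\mathcal I_i|(\sqrt{AT}+2^n)$. Finally, $2^n\le\alpha(\delta)^3\le\alpha(\delta)T^{2/3}$. ∎

**Comparing the two repairs.** Variant (c) forces at most $\log_2(T+1)$ splits in $T$ iterations. Its guarantee, however, comes from dissolving the abstraction before the exponentially large starting time. Variant (b) adds no unconditional splits, and its bound becomes nontrivial after polynomially many iterations.

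Variant (b) also satisfies the Claim verbatim, for every $\delta$, when $n\ge40$, $k_b\le n/5$ and $A\le n^2$. In this range $\ln(1/\delta)=-\ln(1-p^n)\,\xi^n/n!\le2(p\xi)^n/n!$, and so

$$
\frac1p\ln\frac1\delta\le\frac{10(\xi/5)^n}{n!}\le10e^{\xi/5}\le10\cdot2^{\xi/3}.
$$

Since $1/p\le n$, it follows that $\beta(\delta)\le(8n^2+4n+80)\,2^{\xi/3}\le2^{(\xi+n+3)/3}\le\alpha(\delta)$.

### 4.3. Counterexample for the Explicit Starting Time

Lemma 2 limits the number of bad epochs, but says nothing about when they occur. With doubling lengths, one late bad epoch takes up a constant fraction of the run. We now show that this can happen.

We take $k_b=1$ and switch off the heuristic update, which is the setting in which [1] derives the Claim. The tolerances may be any nonnegative admissible functions, including those used in the experiments of [1]. Player 1 is the player updated in odd iterations.

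**Theorem 2.** *For every power of two $N$ there is a game with $n=3$, $\Delta=4$ and a tree independent of $N$, in which the unchanged algorithm satisfies*

$$
\Pr\Big(\frac{R_1^T}{T}\ge\frac1{64}\Big)\ge\frac1{16}\qquad\text{at }T=32N-1 .
$$

*Consequently, the Claim is false for every $\delta<1/16$, and remains false with any starting time that depends only on $n$, $A$, $k_b$ and $\delta$.*

*Proof.* Player 2 chooses $x$, $y$ or $z$. Player 1 sees only a fair coin, which determines the information set $I$ or $I'$, and chooses $c$ or $d$. With $\eta=1/(6N+1)$, the utilities of player 1 are as follows.

| | $x$ | $y$ | $z$ |
|---|:-:|:-:|:-:|
| $c$ in $I$ or $I'$ | $0$ | $-\eta$ | $1$ |
| $d$ in $I$ | $-2$ | $1-\eta$ | $1$ |
| $d$ in $I'$ | $-2$ | $-2$ | $-2$ |

The default initial abstraction of [1] merges $I$ and $I'$. We follow the run for as long as they stay merged.

*Strategies.* Summed over $I$ and $I'$, action $d$ is strictly worse than $c$ in every column. Player 1 therefore plays $c$ from iteration 2 on, and player 2 faces the utilities $\eta\,(0,1,-6N-1)$ in every update. After $k\ge1$ updates, player 2 has $Q=\eta\,(X_k,Y_k,0)$ and plays $y$ with probability $q_k=Y_k/(X_k+Y_k)$, where

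$$
(X_1,Y_1)=(2N,2N+1),\qquad X_{k+1}=(X_k-q_k)^+,\qquad Y_{k+1}=Y_k+1-q_k .
$$

Thus $2N-k<X_k\le2N$. While $X_k>0$ we have $Y_k=X_k+k$, and once $X_k=0$ we have $q_k=1$. It follows that

$$
q_k\ge\tfrac12\ \text{ for all }k,\qquad q_k\le\tfrac23\ \text{ for }k\le N,\qquad q_k\ge\tfrac34\ \text{ for }k\ge4N .
$$

*Tests.* In iteration $2k+1$ with $k\ge1$, action $c$ has zero regret in both sets, $d$ has negative regret in $I'$, and

$$
r^{2k+1}(I,d)=\tfrac12(3q_k-2).
$$

Iteration 1 is an epoch by itself and enters no test. Hence $I'$ never fails, and $I$ does not fail before iteration $2N$. With probability $1/16$, the four epochs starting at $2N$, $4N$, $8N$ and $16N$ all sample $I'$. On this event the two sets stay merged through iteration $T$.

*Regret.* On the same event, consider the deviation that plays $d$ in $I$ and $c$ in $I'$. It gains at least $-1/12$ in iteration 1, and exactly $\frac12(3q_k-2)$ in iteration $2k+1$ for $k\ge1$. The gain is therefore at least $-1/4$ in each of the first $4N$ updates of player 1, and at least $1/8$ in each of the remaining $12N$. Hence

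$$
R_1^T\ge-N+\tfrac32N\ge T/64 .
$$

For fixed $\delta$, neither $\alpha(\delta)$ nor the proposed starting time depends on $N$. The right side of (1) tends to zero as $N\to\infty$, which proves the last assertion. ∎

The example also locates the error in [1]. The proof of Lemma 2 there assumes that an inadequate abstraction shows large regret in every window of iterations. Here the abstraction is inadequate from the start, yet player 1 incurs no positive regret in iterations $2,\dots,2N-1$.

The stopping rule does not remove the counterexample. No equilibrium treats $I$ and $I'$ alike: dominance in $I'$ would force $c$, player 2 would answer $y$, and $d$ would then be better in $I$. By compactness, a sufficiently small target error cannot be reached while the two sets are merged.

## 5. Conclusion

The regret analysis of CFR+IRA reduces to one observation: the first information set to exceed its tolerance in an epoch does not depend on that epoch's sample. This yields the inequality of [1] for large $T$ and improves its asymptotic rate. The explicit starting time in [1] is incorrect. Explicit guarantees that do not depend on the payoffs beyond their range become available after a one-line change to the algorithm.

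### 5.1. Future Work

Like the Claim, our results concern the regret of the current strategies. Bounding the exploitability of the stored average strategy is a separate question, because the average is weighted, shared within classes and reset at splits. Alternating updates need an additional argument even without abstraction [10]. It would also be useful to bound $T_0$ in terms of the payoffs, and to measure how quadratic epochs affect the size of the final abstraction.
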